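\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\q}{\bm{q}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\ts}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Joint Predictive Coding with Vector Transmission Bounds for Every Group of Agents in Strongly Convex Distributed Learning}
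\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the number of gradient-sized messages needed in distributed learning when gradients are predictable over time and across agents. The local losses are smooth and convex, and their sum is $\mu$-strongly convex. Let $L_k(V)$ be the smoothness constant that remains for agent $k$ after least-square prediction from a subspace $V$. We design a predictive code with a joint memory, unbiased compression and a randomized trigger. In expectation, it converges linearly, and \textit{every group $S$ of agents sends at most $|S|+\inf_V\{\dim V+\sum_{k\in S}\sqrt{L_k(V)/\mu}\}$ vectors}, up to logarithmic factors and the variance parameter of the compressor. The code knows neither the groups nor the subspaces. It also exchanges scalar coefficients, whose number has a polynomial bound independent of the dimension. For zero-respecting protocols, the vector count is worst-case optimal up to the same factors. A second design sends uncompressed gradients, replaces the coefficients by one bit per agent and round, and controls the total count only. For linear models with $K$ agents and total curvature trace $\tau$, both designs reduce the usual order $K+\sqrt{K\tau/\mu}$ to $K+K^{2/3}(\tau/\mu)^{1/3}$.
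\end{abstract}

\section{Introduction}

In distributed learning, agents train a common model by repeatedly sending gradients to a parameter server (PS). Each gradient is as large as the model, so these uploads often limit the speed of training. The load can be reduced by compressing gradients or their differences \cite{qsgd,diana}, or by skipping uploads that carry little new information \cite{lag,laq,3pc}.

Gradients observed in training are often strongly correlated, and several schemes describe a new gradient by a few coefficients in a basis of old ones \cite{lbgm,edin24,edin26}. Edin, Chen, Kieffer and Johansson \cite{edin24} compute these coefficients by least squares (LS) and send the prediction residual only when it is large. In some of their experiments, a residual is sent in about one percent of the iterations. Their theorem gives convergence to a neighborhood of the optimum, but does not count transmissions. They name joint prediction across agents and the clustering of agents as future directions.

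This leaves open how many transmissions predictability can save. An answer should charge an agent only for what cannot be predicted, even when other agents hold much harder losses. It should also charge for shared structure only once.

In this work, we give such an answer for smooth convex losses with a strongly convex sum. We attach to each group $S$ of agents a number $n(S)$, defined in \eqref{eq:index}, that depends only on the losses of that group and the strong convexity constant. We construct one LS predictive code in which every group sends $\widetilde O(\alpha\, n(S))$ compressed vectors in expectation, where $\alpha$ is the variance parameter of the compressor (Theorem~\ref{thm:main}). Unlike the scheme in \cite{edin24}, it has a shared, growing memory and a randomized trigger. Its scalar coefficients are counted separately. We prove a worst-case lower bound of order $n(S)$ for zero-respecting protocols (Theorem~\ref{thm:lower}). Finally, a slightly weaker bound on the total count is attained without coefficients, using uncompressed gradients (Theorem~\ref{thm:flags}).

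\subsubsection*{Notation}
Vectors are bold, $\norm{\cdot}$ is the Euclidean or spectral norm, and $[K]=\{1,\dots,K\}$. $P_V$ is the orthogonal projector onto a subspace $V$, and $P_V^\perp=I-P_V$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithms. We set $0/0=0$.

\section{System Model}

A PS and $K$ agents solve
\begin{equation}
\operatorname*{minimize}_{\x\in\R^d}\; f(\x)=\sum_{k=1}^K f_k(\x),
\end{equation}
where agent $k$ can evaluate $f_k$ and $\nabla f_k$.

\begin{assumption}[Smoothness and Convexity]\label{as:f}
Each $f_k$ is convex with an $L_k$-Lipschitz gradient, and $f$ is $\mu$-strongly convex, with minimizer $\x^*$ and minimum $f^*$. All parties know $\mu$, a bound $L\ge\sum_kL_k$, a starting point $\x\ts0$, and a positive number
\[
\Delta_0\ge\max\Big\{f(\x\ts0)-f^*,\ \max_k\norm{\nabla f_k(\x\ts0)}^2/L\Big\}.
\]
\end{assumption}
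We write $\kappa=L/\mu$. Any positive $\Delta_0\ge(\sum_k\norm{\nabla f_k(\x\ts0)})^2/\mu$ is valid, and finding one costs one scalar per agent.

\begin{assumption}[Unbiased Compression]\label{as:q}
The compressor $\Q$ uses fresh randomness at each call. For a known $\alpha\ge1$ and all $\vv$, it satisfies $\E\Q(\vv)=\vv$ and $\E\norm{\Q(\vv)}^2\le\alpha\norm{\vv}^2$.
\end{assumption}

A \emph{transmission} is the upload of one $d$-dimensional vector, possibly compressed. We let $N_S$ be the number of transmissions by the agents in $S\subseteq[K]$. As in \cite{edin24}, scalars are delivered without distortion.

To measure predictability, suppose that $\nabla f_k(\x)$ is predicted by an earlier gradient $\nabla f_k(\y)$ plus the LS correction from a subspace $V$. We compare the residual with the Bregman divergence
\[
D_k(\y,\x)=f_k(\y)-f_k(\x)-\ip{\nabla f_k(\x)}{\y-\x}\ge0 .
\]

\begin{definition}[Residual Smoothness]\label{def:res}
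$L_k(V)$ is the smallest $\lambda\ge0$ such that, for all $\x,\y$,
\[
\norm{P_V^\perp(\nabla f_k(\x)-\nabla f_k(\y))}^2\le2\lambda D_k(\y,\x).
\]
For a group $S\subseteq[K]$, we set
\begin{equation}\label{eq:index}
n(S)=|S|+\inf_V\Big\{\dim V+\sum_{k\in S}\sqrt{L_k(V)/\mu}\Big\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:matrix}
If $M\succeq0$ and $D_k(\y+\uu,\y)\le\frac12\uu^{\mathsf T}M\uu$ for all $\y,\uu$, then $L_k(V)\le\norm{P_V^\perp MP_V^\perp}$. In particular, $L_k(V)\le L_k$ for all $V$, including $V=\{\bm0\}$.
\end{lemma}
\begin{proof}
Let $\lambda=\norm{P_V^\perp MP_V^\perp}$. For $\uu\perp V$, the nonnegative number $D_k(\y+\uu,\x)$ is at most
\[
D_k(\y,\x)+\ip{\nabla f_k(\y)-\nabla f_k(\x)}{\uu}+\tfrac\lambda2\norm{\uu}^2 .
\]
Minimizing over $\uu\perp V$ gives the claim.
\end{proof}

Thus, in \eqref{eq:index}, a direction of high curvature can be removed for the whole group at unit cost.

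\section{Gradient Compression with Joint Predictive Coding}

The code runs on a virtual clock $t\in[0,J]$, divided into \emph{frames} $[j,j+1)$, $j=0,\dots,J-1$. Let
\[
m=1+\lceil\log_2\kappa\rceil,\qquad \delta_j=2^{-j}\Delta_0 .
\]
The model after all updates at time $t$ is $\x\ts t$, and $\g_k\ts t=\nabla f_k(\x\ts t)$.

\subsection{Linear Prediction from a Joint Memory}

The memory $U$ is the span of all vectors transmitted so far. The PS relays each of them to the agents, so all parties hold the same orthonormal basis of $U$. The LS prediction of a vector $\vv$ is $P_U\vv$, which is described by $\dim U$ coefficients.

At the start of frame $j$, and after each transmission in it, the PS performs \emph{predicted descent}. It repeats the step
\begin{equation}\label{eq:descent}
\x\leftarrow\x-\frac1L\sum_{k=1}^KP_U\nabla f_k(\x)
\end{equation}
until
\begin{equation}\label{eq:stop}
\norm{P_U\nabla f(\x)}^2\le\eta_j^2:=2^{-m}\mu\delta_j .
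\end{equation}
These steps use coefficients only and take no virtual time. They keep $\x$ in $\x\ts0+U$ and never increase $f$.

\subsection{Randomized Event-Triggered Residual Transmission}

Different agents need to transmit at different time scales, which are not known in advance. We therefore split each gradient over all dyadic scales. Let $t_\ell=2^{-\ell}\lfloor2^\ell t\rfloor$ for $0\le\ell<m$, and let $t_m=t$. For $t$ in frame $j$, define
\[
\q_{k,0}=\g_k\ts{j},\qquad B_{k,0}=\delta_j/K,
\]
and, for the \emph{levels} $\ell=1,\dots,m$,
\begin{gather*}
\q_{k,\ell}=\g_k\ts{t_\ell}-\g_k\ts{t_{\ell-1}},\\
D_{k,\ell}=D_k(\x\ts{t_{\ell-1}},\x\ts{t_\ell}),\qquad
B_{k,\ell}=\frac{2^{\ell-1}}{m}D_{k,\ell}.
\end{gather*}
Then $\sum_{\ell=0}^m\q_{k,\ell}=\g_k\ts t$. The prediction residuals are $\e_{k,\ell}=P_U^\perp\q_{k,\ell}$, taken with the current memory. The pair $(k,\ell)$ fires at the instantaneous rate
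\begin{equation}\label{eq:rate}
\nu_{k,\ell}=\frac{18\alpha\norm{\e_{k,\ell}}^2}{\mu B_{k,\ell}},
\end{equation}
and agent $k$ then transmits $\Q(\e_{k,\ell})$. The quantity $B_{k,\ell}$ acts as a soft threshold. For $\ell\ge1$, it reflects the agent's share of the recent decrease of $f$.

Each agent computes its own rates. They change only at transmissions and at multiples of $2^{1-m}$, so the rule can be run with independent exponential timers. Within a frame the rates are bounded, because $\nu_{k,0}$ cannot increase and $\norm{\e_{k,\ell}}^2\le2L_kD_{k,\ell}$ for $\ell\ge1$. Hence there are finitely many transmissions almost surely. Algorithm~\ref{alg} summarizes the design.

\begin{algorithm}[t]
\caption{Joint prediction with a randomized trigger.}\label{alg}
\DontPrintSemicolon
$U\gets\{\bm0\}$, $\x\gets\x\ts0$\;
\For{$j=0,\dots,J-1$}{
Repeat \eqref{eq:descent} until \eqref{eq:stop} holds\;
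\While{the clock runs through $[j,j+1)$}{
Each agent keeps its rates \eqref{eq:rate} up to date\;
\If{a pair $(k,\ell)$ fires}{
Agent $k$ sends $\tilde{\e}=\Q(\e_{k,\ell})$\;
The PS relays $\tilde{\e}$, and $U\gets U+\operatorname{span}\{\tilde{\e}\}$\;
Repeat \eqref{eq:descent} until \eqref{eq:stop} holds\;
}}}
\Return $\x\ts J=\x$\;
\end{algorithm}

\subsection{Comparison to State-of-the-Art Methods}

Lazy aggregation \cite{lag,laq,3pc} is analyzed at rates comparable to those of gradient descent, and \cite{lag} shows that agents with smoother losses upload less often. Accelerated variance reduction uses $\widetilde O(K+\sqrt{K\kappa})$ local gradients in total \cite{katyusha}, which is optimal without further structure \cite{ws}. Gradient sliding charges separate terms of the objective according to their own smoothness \cite{sliding}. These accelerated counts correspond to the choice $V=\{\bm0\}$ in \eqref{eq:index}.

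Low-dimensional structure has also been used. If each $f_k$ depends on $d_k$ known coordinates, $\widetilde O(\sum_kd_k)$ subgradients suffice, even without smoothness \cite{dong}. That bound pays for a shared direction once per agent. For a single quadratic with Hessian eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the count $\widetilde O(\min_r\{r+\sqrt{\lambda_r/\mu}\})$ is attained in \cite{liu}, whose results for general losses assume a Lipschitz Hessian. Learning large directions during a run is also central to recent algorithms for matrix games \cite{kos}. These works count oracle calls, whereas we count uploads. We are not aware of an earlier bound that adds a shared dimension to individual accelerated terms, for all groups at once.

Several of our tools are classical. Acceleration by minimization over subspaces goes back to Nemirovski; see \cite{ny,sesop}. The splitting over time scales resembles nested variance reduction \cite{snvrg}, and log-determinant potentials are standard in online learning \cite{aps}.

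\section{Convergence and Communication Analysis}

Assumptions~\ref{as:f} and \ref{as:q} are in force throughout this section.

\subsection{Error and Transmission Limits}

\begin{lemma}[Error Bound]\label{lem:conv}
For $j=0,\dots,J$, we have $\E\{f(\x\ts j)-f^*\}\le\frac52\delta_j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:conv}.
\end{proof}

For the count, fix a subspace $V$, which is used only in the analysis. Call a transmission by $(k,\ell)$ \emph{large} if $\ell\ge1$ and, just before it,
\begin{equation}\label{eq:large}
\norm{\e_{k,\ell}}^2>8\,(L_k(V)+\mu)\,D_{k,\ell}.
\end{equation}
A large transmission adds information about $V$ to the joint memory, whichever agent makes it.

\begin{lemma}[Shared Cost]\label{lem:large}
The expected number of large transmissions, over all agents and frames, is at most $10\alpha\dim V\ln(1+\kappa)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:large}.
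\end{proof}

\begin{lemma}[Individual Cost]\label{lem:small}
In each frame, the expected number of transmissions of agent $k$ that are not large is
\[
O\Big(\alpha\ln(2K\kappa)+\alpha\sqrt{\ln(2\kappa)L_k(V)/\mu}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:small}.
\end{proof}

\subsection{The Bound for Every Group}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f} and \ref{as:q}, the output of Algorithm~\ref{alg} satisfies
\[
\E\{f(\x\ts J)-f^*\}\le3\cdot2^{-J}\Delta_0 .
\]
There is an absolute constant $C$ such that, for every $S\subseteq[K]$ and every subspace $V\subseteq\R^d$,
\begin{multline}\label{eq:main}
\E N_S\le10\alpha\dim V\ln(1+\kappa)\\
+C\alpha J\sum_{k\in S}\bigg(\ln(2K\kappa)+\sqrt{\frac{L_k(V)\ln(2\kappa)}{\mu}}\bigg).
\end{multline}
In particular, $\E N_S=O(\alpha J\,n(S)\ln(2K\kappa))$ for every $S$.
\end{theorem}
\begin{proof}
The error bound follows from Lemma~\ref{lem:conv}. For \eqref{eq:main}, sum Lemma~\ref{lem:small} over $k\in S$ and the $J$ frames, and add Lemma~\ref{lem:large}. The algorithm depends on neither $S$ nor $V$, so $V$ can be optimized separately for each $S$.
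\end{proof}

\begin{remark}
Agents outside $S$ affect \eqref{eq:main} only through logarithms, and the cost of learning $V$ does not grow with the accuracy. If the agents form clusters with different subspaces, the theorem applies to each cluster, although no clustering is performed.
\end{remark}

\begin{remark}[Scalar Traffic]\label{rem:scalars}
Let $N=N_{[K]}$. Predicted descent is gradient descent on $\x\ts0+U$, so after $i$ steps $\norm{P_U\nabla f}^2\le2L\Delta_0(1-1/\kappa)^i$. Each of its $N+J$ calls therefore takes $O(\kappa(J+m))$ steps, with at most $N$ coefficients per agent and step. Including the timers, an agent sends $O(\kappa(J+m)(N+J)^2)$ scalars. This bound does not involve $d$, but it can dominate when $d$ is moderate.
\end{remark}

\subsection{A Matching Lower Bound}

Let $\x\ts0=\bm0$, and call a coordinate \emph{active} once it is nonzero in some transmitted vector. We adapt a notion from \cite{carmon}.

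\begin{definition}[Zero-Respecting Protocol]
A protocol is zero-respecting if its query points and its output are supported on active coordinates, and a vector sent by agent $k$ is nonzero only at coordinates that are active or are nonzero in a gradient that agent $k$ has computed.
\end{definition}

The schedule may be random and may depend on the losses in any way, and scalars are free. With a compressor that maps zero entries to zero, the class contains Algorithm~\ref{alg} and the methods of \cite{edin24,lag,katyusha}.

\begin{theorem}\label{thm:lower}
Fix $\mu>0$, a nonempty $S\subseteq[K]$ and, for each $k\in S$, a nonincreasing sequence $\lambda_k(r)\ge0$, $r=0,1,\dots$. Let
\[
n=|S|+\min_r\Big\{r+\sum_{k\in S}\sqrt{\lambda_k(r)/\mu}\Big\}.
\]
In a suitable dimension, there are convex quadratic losses with a $\mu$-strongly convex sum such that:
\begin{enumerate}
\item for each $r$, some $V$ with $\dim V\le r$ satisfies $L_k(V)\le\lambda_k(r)+\mu/K$ for all $k\in S$, and hence $n(S)\le2n$;
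\item every run of a zero-respecting protocol whose output satisfies $\norm{\x-\x^*}\le\frac12\norm{\x\ts0-\x^*}$ has $N_S\ge n/20$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:lower}.
\end{proof}

Thus \eqref{eq:index} is the right worst-case count for this class, however the residual smoothness decays with the dimension of the predictor.

\subsection{Removing the Prediction Coefficients}

If only the total count matters, the scalar traffic in Remark~\ref{rem:scalars} can be avoided. Define
\[
\bar n=K+\inf_V\bigg\{\dim V+\Big(\frac K\mu\sum_{k=1}^KL_k(V)\Big)^{1/2}\bigg\}.
\]
By the Cauchy--Schwarz inequality, $n([K])\le\bar n$. The expressions being minimized agree when the $L_k(V)$ are equal.

\begin{theorem}\label{thm:flags}
Under Assumption~\ref{as:f}, for each $J\ge1$ there is a deterministic protocol whose model satisfies $f-f^*\le2^{-J}\Delta_0$ after $O(J\bar n\ln(2K\kappa))$ rounds and $O(J\bar n\ln(2K\kappa))$ uncompressed transmissions in total. In a round, the PS sends one point and one scalar threshold per agent, and selects who transmits. Apart from its transmissions, an agent sends one bit per round. The protocol does not know $\bar n$ or $V$.
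\end{theorem}
\begin{proof}
See Appendix~\ref{apx:flags}.
\end{proof}

In this protocol, the PS obtains both the next point and the trigger thresholds from the centroid of a Gaussian measure restricted to a polyhedron. We do not bound the cost of computing it. The design borrows its query point from accelerated level methods \cite{lan} and one auxiliary variable per agent from epigraph formulations such as \cite{dong}. Centers of localization sets were combined with acceleration in \cite{politician}.

\section{Results for Linear Models}

Consider the losses
\begin{equation}\label{eq:glm}
f_k(\x)=\sum_i\psi_{k,i}(\uu_{k,i}^{\mathsf T}\x)+\frac{\mu}{2K}\norm{\x}^2,
\end{equation}
where $\psi_{k,i}$ is convex with a $\beta_{k,i}$-Lipschitz derivative. Let $M_k=\sum_i\beta_{k,i}\uu_{k,i}\uu_{k,i}^{\mathsf T}$, $\tau_k=\tr M_k$ and $\tau=\sum_k\tau_k$. This class includes the logistic regression task of \cite{edin24}. For the average logistic loss with features of norm at most one, $\tau\le1/4$. Since $L$ can be of order $\tau$, the guarantee of \cite{katyusha} in terms of $\tau$ is $\widetilde O(K+\sqrt{K\tau/\mu})$.

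\begin{corollary}
For the losses \eqref{eq:glm},
\begin{align*}
n(\{k\})&=O\big(1+(\tau_k/\mu)^{1/3}\big),\\
\bar n&=O\big(K+K^{2/3}(\tau/\mu)^{1/3}\big).
\end{align*}
If also $M_k\preceq M/K$ for all $k$ and one matrix $M$, then
\[
\bar n=O\big(K+(K\tr M/\mu)^{1/3}\big).
\]
\end{corollary}
\begin{proof}
The $(s+1)$-th largest eigenvalue of a positive semidefinite matrix is at most its trace divided by $s+1$. Let $V$ be spanned by the top $s$ eigenvectors of $M_k$, of all the $M_k$, or of $M$, taking all eigenvectors if $s\ge d$. By Lemma~\ref{lem:matrix}, the three quantities are at most
\begin{gather*}
2+s+\sqrt{\frac{\tau_k}{\mu(s+1)}},\qquad 2K+Ks+\sqrt{\frac{K\tau}{\mu(s+1)}},\\
2K+s+\sqrt{\frac{K\tr M}{\mu(s+1)}} .
\end{gather*}
Take for $s$ the integer part of $(\tau_k/\mu)^{1/3}$, $(\tau/(K\mu))^{1/3}$ and $(K\tr M/\mu)^{1/3}$, respectively.
\end{proof}

The first two orders are worst-case optimal for zero-respecting protocols, as shown at the end of Appendix~\ref{apx:lower}. The third quantifies the value of joint prediction. When $\tr M$ is comparable to $\tau$, shared curvature reduces the cube-root term by a further factor $K^{1/3}$.

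\section{Conclusions}

For smooth convex losses with a strongly convex sum, joint LS prediction with a randomized trigger lets each group of agents pay once for a common subspace, and then only for the curvature outside it. Up to logarithms and the compressor parameter, the resulting vector count is worst-case optimal among zero-respecting protocols. We do not prove optimality in bits among arbitrary codes. It remains open whether the bounds for all groups can be combined with the one-bit side information of Theorem~\ref{thm:flags}, and how they change when the memory is capped.

\appendices

\section{Proof of Lemma~\ref{lem:conv} (Error Bound)}\label{apx:conv}

The \emph{drift} of a quantity that changes only at transmissions is the sum, over all pairs, of the rate times the expected jump. For the bounded monotone quantities used in this paper, the expected change equals the expected time integral of the drift.

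Let $F(t)=f(\x\ts t)-f^*$ and
\[
\w=P_U^\perp(\x\ts0-\x^*)=P_U^\perp(\x\ts t-\x^*).
\]
Both $F$ and $\norm{\w}$ are nonincreasing, and so is $\Psi=F+\frac\mu4\norm{\w}^2$. Fix a frame $j$, and note that \eqref{eq:stop} holds at all its times.

\emph{Step 1: the gradient correlates with $\w$.} Write $\x=\x\ts t$. Strong convexity and \eqref{eq:stop} give
\begin{align}
\ip{\nabla f(\x)}{\w}&\ge F+\tfrac\mu2\norm{\x-\x^*}^2-\eta_j\norm{\x-\x^*}\nonumber\\
&\ge F+\tfrac\mu4\norm{\x-\x^*}^2-\eta_j^2/\mu\nonumber\\
&\ge\Psi-\delta_j/2. \label{eq:corr}
\end{align}

\emph{Step 2: the thresholds have a small integral.} Let $s\le s'$ lie in the frame. Put $\uu=\x\ts s-\x\ts{s'}$ and $D=\sum_kD_k(\x\ts s,\x\ts{s'})\ge\frac\mu2\norm{\uu}^2$. Since $\uu$ belongs to the memory at time $s'$,
\[
D\le F(s)-F(s')+\eta_j\norm{\uu}.
\]
Moreover, $\eta_j\norm{\uu}\le\eta_j^2/\mu+D/2$. Hence
\[
D\le2(F(s)-F(s'))+2\eta_j^2/\mu .
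\]
For $\ell\ge1$, split the frame into $2^{\ell-1}$ intervals of length $2^{1-\ell}$. If $t$ lies in one of them, so do $t_{\ell-1}$ and $t_\ell$. Thus $F(t_{\ell-1})-F(t_\ell)$ is at most the decrease of $F$ over that interval. Summing over the intervals,
\[
\int_j^{j+1}\sum_kB_{k,\ell}\,dt\le\frac{2(F(j)-F(j+1))+2^\ell\eta_j^2/\mu}{m}.
\]
We have $2^\ell\eta_j^2/\mu\le\delta_j$. Adding all levels, including level $0$,
\begin{equation}\label{eq:budget}
\int_j^{j+1}\sum_{k,\ell}B_{k,\ell}\,dt\le2(F(j)-F(j+1))+2\delta_j .
\end{equation}

\emph{Step 3: the drift.} Suppose that a pair with residual $\e$, threshold $B$ and rate $\nu>0$ fires. For any scalar $s$, the new value of $\norm{\w}^2$ is at most $\norm{\w-s\Q(\e)}^2$. Its expected jump is therefore at most $-2s\ip{\e}{\w}+\alpha s^2\norm{\e}^2$. With $s=6/(\mu\nu)$ and \eqref{eq:rate}, the pair contributes at most
\[
-3\ip{\e}{\w}+B/2
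\]
to the drift of $\frac\mu4\norm{\w}^2$. This also holds if $\nu=0$, because then $\e=\bm0$. The residuals sum to $P_U^\perp\nabla f(\x)$. By \eqref{eq:corr}, the total drift is at most
\[
-3\Psi+\tfrac32\delta_j+\tfrac12\sum_{k,\ell}B_{k,\ell}.
\]
Integrate over the frame, and use \eqref{eq:budget} and $\Psi(t)\ge\Psi(j+1)$. This yields
\[
4\,\E\Psi(j+1)\le\E\Psi(j)+\tfrac52\delta_j .
\]
Strong convexity gives $\Psi(0)\le\frac32\Delta_0$. By induction, $\E\Psi(j)\le\frac52\delta_j$, and $F\le\Psi$ completes the proof.

\section{Proof of Lemma~\ref{lem:large} (Shared Cost)}\label{apx:large}

Let $r=\dim V$. If $r=0$, Definition~\ref{def:res} excludes large transmissions. Otherwise, let the columns of $A\in\R^{d\times r}$ be an orthonormal basis of $V$, and set
\[
G=\kappa^{-1}I+A^{\mathsf T}P_U^\perp A .
\]
The eigenvalues of $G$ lie in $[\kappa^{-1},1+\kappa^{-1}]$. As $U$ grows, $\ln\det G$ decreases, by at most $r\ln(1+\kappa)$ in total. It suffices to show that each large transmission decreases it by at least $1/(10\alpha)$ in conditional expectation.

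Consider a large transmission, and write $\q,\e,D$ for $\q_{k,\ell},\e_{k,\ell},D_{k,\ell}$. Let $\vv=P_V\q=A\bm c$. By \eqref{eq:large},
\begin{gather*}
\norm{\q-\vv}^2\le2L_k(V)D\le\norm{\e}^2/4,\\
\kappa^{-1}\norm{\vv}^2\le\kappa^{-1}\cdot2LD\le\norm{\e}^2/4 .
\end{gather*}
Since $P_U^\perp\q=\e$, we obtain $\norm{P_U^\perp\vv}\le\frac32\norm{\e}$, and then
\begin{equation}\label{eq:v}
\ip{\e}{\vv}\ge\tfrac12\norm{\e}^2,\qquad \bm c^{\mathsf T}G\bm c\le\tfrac52\norm{\e}^2 .
\end{equation}
Let $\uu=P_U^\perp\Q(\e)$, so that $\E\uu=\e$ and $\E\norm{\uu}^2\le\alpha\norm{\e}^2$. The transmission subtracts $A^{\mathsf T}\uu\uu^{\mathsf T}A/\norm{\uu}^2$ from $G$. By the matrix determinant lemma, $-\ln(1-s)\ge s$, and Cauchy--Schwarz, $\ln\det G$ decreases by at least
\[
\frac{\uu^{\mathsf T}AG^{-1}A^{\mathsf T}\uu}{\norm{\uu}^2}\ge\frac{\ip{\uu}{\vv}^2}{\norm{\uu}^2\,\bm c^{\mathsf T}G\bm c}.
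\]
Another use of Cauchy--Schwarz gives
\[
\E\frac{\ip{\uu}{\vv}^2}{\norm{\uu}^2}\ge\frac{\ip{\e}{\vv}^2}{\E\norm{\uu}^2}\ge\frac{\norm{\e}^2}{4\alpha}.
\]
By \eqref{eq:v}, the expected decrease is at least $1/(10\alpha)$.

\section{Proof of Lemma~\ref{lem:small} (Individual Cost)}\label{apx:small}

\emph{Repeated transmissions of one vector.} Consider a time interval of length $h$ on which $\q_{k,\ell}$ and $B_{k,\ell}$ are constant, and condition on the history at its start. The process $X=\nu_{k,\ell}/\alpha$ is a fixed multiple of $\norm{\e_{k,\ell}}^2$, so it is nonincreasing. If the pair fires with residual $\e$, the new squared residual norm has mean at most
\[
\E\norm{\e-\Q(\e)/\alpha}^2\le(1-1/\alpha)\norm{\e}^2 .
\]
The drift of $X$ is therefore at most $-X^2$.

Start at any stopping time in the interval at which $X\le b$, where $b>0$. Let $\xi(s)$ be the conditional mean of $X$ a time $s$ later. By Jensen's inequality, $\xi'\le-\xi^2$ almost everywhere. While $\xi>0$, the function $1/\xi$ is nondecreasing with derivative at least $1$ almost everywhere. Hence $\xi(s)\le b/(1+bs)$. We draw two conclusions:
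\begin{itemize}
\item[(a)] just before the end of the interval, $\E X\le1/h$;
\item[(b)] the expected number of transmissions of the pair made while $X\le b$ is at most $\alpha\int_0^h\frac{b\,ds}{1+bs}=\alpha\ln(1+bh)$.
\end{itemize}

\emph{Levels $1,\dots,m$.} Let $\Gamma=288m(1+L_k(V)/\mu)$. By \eqref{eq:rate} and \eqref{eq:large}, a transmission at level $\ell$ that is not large has $X\le\Gamma2^{-\ell}$.

For $1\le\ell<m$, both $\q_{k,\ell}$ and $B_{k,\ell}$ are constant on dyadic intervals of length $2^{-\ell}$. On every second interval they vanish, because $t_\ell=t_{\ell-1}$. By (b), these levels contribute at most
\begin{align*}
\alpha\sum_{\ell\ge1}2^{\ell-1}\ln(1+\Gamma4^{-\ell})
&\le\alpha\int_0^\infty\ln(1+\Gamma s^{-2})\,ds\\
&=\pi\alpha\sqrt\Gamma
\end{align*}
per frame. At level $m$, transmissions that are not large occur at a rate of at most $\alpha\Gamma2^{-m}\le288\alpha m$, since $2^m\ge2\kappa$.

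\emph{Level $0$.} Let $X_j$ be the value of $X$ at the start of frame $j$. By (b) and Jensen's inequality, this level contributes at most $\alpha\ln(1+\E X_j)$. Assumption~\ref{as:f} gives $X_0\le18K\kappa$.

For $j\ge1$, let $U$ be the memory at time $j$. Applying (a) to frame $j-1$ gives
\[
\E\norm{P_U^\perp\g_k\ts{j-1}}^2\le\frac{\mu\delta_{j-1}}{18K}.
\]
Both $\x\ts{j-1}$ and $\x\ts j$ lie within $\sqrt{2F(j-1)/\mu}$ of $\x^*$. By Lemma~\ref{lem:conv},
\[
\E\norm{\g_k\ts j-\g_k\ts{j-1}}^2\le20L^2\delta_{j-1}/\mu .
\]
Since $\delta_{j-1}=2\delta_j$, these bounds imply $\E X_j\le4+1440K\kappa^2$. Adding the contributions and using $m=O(\ln(2\kappa))$ proves the lemma.

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

We give each agent in $S$ a chain of the kind used in \cite{nesterov}. Let $a_k(r)=\lfloor\frac18\sqrt{\lambda_k(r)/\mu}\rfloor$, and let $r_*$ be the largest $r$ with $\sum_{k\in S}a_k(r)\ge r$. Choose integers $0\le m_k\le a_k(r_*)$ that sum to $r_*$, and set $d=|S|+r_*$. Since $\sum_ka_k(r_*+1)\le r_*$,
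\begin{equation}\label{eq:nd}
n\le|S|+r_*+1+8(r_*+|S|)\le10d .
\end{equation}
Each $k\in S$ owns a separate block of coordinates $u_0,\dots,u_{m_k}$. With $\beta_k=16\mu m_k^2$, its loss is
\[
\frac{\mu}{2K}\norm{\x}^2-\mu(m_k+1)u_0+\frac{\beta_k}2\sum_{i=1}^{m_k}(u_{i-1}-u_i)^2 .
\]
Agents outside $S$ hold only the first term.

The Hessian of the last term has rank $m_k$ and norm at most $4\beta_k\le\lambda_k(r_*)$. For $r<r_*$, take $V=\{\bm0\}$. For $r\ge r_*$, take the sum of the ranges of these Hessians. Lemma~\ref{lem:matrix} then gives the first claim.

The Hessian of $f$ is $\mu I$ plus a weighted graph Laplacian. Its inverse has nonnegative entries, and so does $\x^*$. Summing the optimality conditions in block $k$ gives
\[
\sum_{i=0}^{m_k}u_i^*=m_k+1,\qquad \beta_k(u_{i-1}^*-u_i^*)=\mu\sum_{l\ge i}u_l^*
\]
for $1\le i\le m_k$. The entries of the block thus have mean $1$ and differ by at most $\mu m_k(m_k+1)/\beta_k\le1/8$. All entries of $\x^*$ lie in $[7/8,9/8]$.

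By induction, the active coordinates form an initial segment of each block. A transmission by $k\in S$ activates at most one new coordinate, and any other transmission activates none. If $N_S\le d/2$, the output satisfies
\[
\norm{\x-\x^*}^2\ge\frac d2\cdot\frac{49}{64}>\frac d4\cdot\frac{81}{64}\ge\frac14\norm{\x^*}^2 .
\]
Together with \eqref{eq:nd}, this proves the second claim.

These losses have the form \eqref{eq:glm} with $\tr M_k=32\mu m_k^3$. Given trace bounds $\tau_k$, choose instead $m_k=\lfloor(\tau_k/(32\mu))^{1/3}\rfloor$. The same argument gives $N_S=\Omega(\sum_{k\in S}(1+(\tau_k/\mu)^{1/3}))$. For $S=[K]$ and $\tau_k=\tau/K$, this is $\Omega(K+K^{2/3}(\tau/\mu)^{1/3})$.

\section{Proof of Theorem~\ref{thm:flags}}\label{apx:flags}

We use three standard facts.
\begin{itemize}
\item[(F1)] For a log-concave probability density, a half-space whose boundary contains the centroid has mass between $1/e$ and $1-1/e$ \cite{lv}.
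\item[(F2)] For a centered Gaussian measure, the mass of a finite intersection of symmetric slabs is at least the product of their masses \cite{sidak}.
\item[(F3)] Translating a symmetric set by $\vv$ multiplies its standard Gaussian measure by at least $e^{-\norm{\vv}^2/2}$. This follows by averaging the density at $\vv+\uu$ and $\vv-\uu$.
\end{itemize}

\subsection{One Phase of the Protocol}

A phase takes a point $\y_0$, a number $\Delta>0$ and an integer $T\ge4$. Set
\begin{gather*}
\theta=2/T,\quad R=\sqrt{2\Delta/\mu},\quad a=1/(100K\kappa),\\
N_0=\lceil10KT\ln(2/a)\rceil,\quad\sigma=2R/\sqrt{N_0},\quad H=10\kappa\Delta .
\end{gather*}
Note that $N_0\ge52KT$ and $\sigma\le R/3$. First, all agents transmit $\nabla f_k(\y_0)$. Define
\[
h_k(\x)=f_k(\x)-\ip{\nabla f_k(\y_0)-\nabla f(\y_0)/K}{\x},
\]
so that $\sum_kh_k=f$.

Let $Z\subset\R^K$ be the subspace of vectors whose entries sum to zero. Let $\gamma$ be the law of independent vectors $\z\sim\mathcal N(\y_0,\sigma^2I)$ and $\bm\phi_0,\dots,\bm\phi_{T-1}\sim\mathcal N(\bm0,H^2P_Z)$. The PS maintains an \emph{anchor} $\y_i$ and a polyhedron $\mathcal P$, initially $\y_0$ and $\R^d\times Z^T$.

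In each round, the PS computes the centroid $(\bar{\z},\bar{\bm\phi})$ of $\gamma$ restricted to $\mathcal P$, and broadcasts $\x=\y_i+\theta(\bar{\z}-\y_i)$. Agent $k$ raises a flag if
\begin{equation}\label{eq:flag}
h_k(\x)-h_k(\y_i)>\theta\Big(\bar\phi_{i,k}-\frac{\Delta}{4K}\Big).
\end{equation}
This compares $f_k(\x)-f_k(\y_i)$ with a scalar known to the PS. If no flag is raised, the anchor moves to $\y_{i+1}=\x$. Otherwise, one flagged agent $k$ transmits $\nabla f_k(\x)$, and the PS adds to $\mathcal P$ the \emph{cut}
\begin{equation}\label{eq:cut}
\ip{\nabla h_k(\x)}{\z-\bar{\z}}+\bar\phi_{i,k}\le\phi_{i,k}.
\end{equation}
The phase returns its anchor after $T$ moves or $N_0$ cuts, whichever comes first. When no flag is raised, summing over $k$ shows that the move decreases $f$ by at least $\Delta/(2T)$.

Call $T$ \emph{admissible} if some subspace $V$ satisfies
\begin{equation}\label{eq:adm}
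r:=\dim V\le KT,\qquad\sum_kL_k(V)\le\mu KT^2/64 .
\end{equation}

\subsection{An Admissible Phase Halves the Error Bound}

Suppose that $T$ is admissible and $f(\y_0)-f^*\le\Delta$. We claim that the output has error at most $\Delta/2$. If not, every anchor has error above $\Delta/2$, so the phase makes fewer than $T$ moves and ends with $N_0$ cuts. We show that too much Gaussian mass survives these cuts.

Consider a cut made by agent $k$ at $\x$ with anchor $\y_i$. Put $D=D_k(\y_i,\x)$ and $\q=\nabla f_k(\x)-\nabla f_k(\y_i)$. We have
\[
\x^*-\bar{\z}=(\x^*-\x)+\tfrac{1-\theta}{\theta}(\y_i-\x).
\]
By convexity and $\theta\le1/2$,
\begin{multline*}
\ip{\nabla h_k(\x)}{\x^*-\bar{\z}}\le h_k(\x^*)-h_k(\y_i)\\
+\frac{h_k(\y_i)-h_k(\x)}{\theta}-\frac{D}{2\theta}.
\end{multline*}
By \eqref{eq:flag}, at $\z=\x^*+\ze$ the left side of \eqref{eq:cut} is strictly less than
\begin{equation}\label{eq:left}
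h_k(\x^*)-h_k(\y_i)+\frac{\Delta}{4K}-\frac D{2\theta}+\ip{\nabla h_k(\y_i)+\q}{\ze}.
\end{equation}

Impose two kinds of slab constraints on $\ze$. The \emph{thin} slabs are $|\ip{\vv}{\ze}|\le a\sigma\norm{\vv}$, for $\vv$ in an orthonormal basis of $V$ and for all $\vv=\nabla h_k(\y_i)$. The \emph{wide} slabs are $|\ip{P_V^\perp\q}{\ze}|\le3\sigma\norm{P_V^\perp\q}$, one for each cut. For such $\ze$, Definition~\ref{def:res} and Lemma~\ref{lem:matrix} give
\begin{align*}
\ip{\q}{\ze}&\le\sqrt{2D}\,\sigma\big(a\sqrt{rL_k}+3\sqrt{L_k(V)}\big)\\
&\le\frac D{2\theta}+2\theta\sigma^2\big(a^2rL_k+9L_k(V)\big).
\end{align*}
Hence \eqref{eq:left} is at most
\begin{multline*}
b_{i,k}:=h_k(\x^*)-h_k(\y_i)+\frac\Delta{4K}+a\sigma\norm{\nabla h_k(\y_i)}\\
+2\theta\sigma^2a^2rL_k+18\theta\sigma^2L_k(V).
\end{multline*}

All anchors lie in the ball of radius $R$ around $\x^*$. On this ball, $\sum_k\norm{\nabla h_k}\le\norm{\nabla f(\y_0)}+2LR\le3LR$. Summed over $k$, the last three terms of $b_{i,k}$ are therefore at most
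\[
2a\kappa\Delta,\qquad8a^2\kappa\Delta,\qquad\frac{288\,\Delta}{52\cdot64},
\]
where the last two bounds use \eqref{eq:adm}. Their total is below $\Delta/8$. Since $f(\y_i)-f^*>\Delta/2$, we conclude that
\[
\sum_kb_{i,k}\le-\frac\Delta8,\qquad\sum_k|b_{i,k}|\le3LR^2+\frac{3\Delta}8\le H .
\]
Let $\bm c_i=P_Z\bm b_i$, with $\bm c_i=\bm0$ for indices that were not reached. Then $\norm{\bm c_i}\le H$, and $c_{i,k}\ge b_{i,k}+\Delta/(8K)$ for every anchor. Also, $aH\le\Delta/(8K)$. Consequently, every cut holds strictly when $\z=\x^*+\ze$ with $\ze$ as above and $|\phi_{i,k}-c_{i,k}|\le aH$ for all $i,k$.

These points form a translate of an intersection of symmetric slabs. Counting the constraints on $\bm\phi$, there are at most $r+2KT\le3KT$ thin slabs, each of centered mass at least $a/2$. Each of the $N_0$ wide slabs has centered mass at least $0.997$. By (F2) and (F3),
\[
\gamma(\mathcal P)\ge e^{-N_0/8-T/2}\,(a/2)^{3KT}\,0.997^{N_0}\ge e^{-0.44N_0}.
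\]
On the other hand, each cut holds with equality at its centroid and strictly at some point, so it is a proper half-space through that centroid. By (F1), $\gamma(\mathcal P)\le(1-1/e)^{N_0}\le e^{-0.45N_0}$. This contradiction proves the claim.

\subsection{The Complete Protocol}

For $T=4,8,16,\dots$, run $J$ phases with $\Delta=\delta_0,\dots,\delta_{J-1}$, each starting from the last anchor. No phase increases $f$, so $\Delta_0$ is a valid error bound whenever a new value of $T$ begins. After the first admissible value, the error is at most $2^{-J}\Delta_0$.

By \eqref{eq:adm}, this value satisfies $KT=O(\bar n)$. A phase uses at most $K+N_0$ transmissions and $1+T+N_0$ rounds. Summing the geometric series in $T$ bounds both totals by $O(J\bar n\ln(2K\kappa))$.

\end{document}
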